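\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Roots}{\mathrm{Roots}}
\newcommand{\Span}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Focused Stochastic Local Search by Direct Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Achlioptas and Iliopoulos on
focused stochastic local search: a search on a finite space stops quickly if
its choice of flaws is traceable, meaning that it can be encoded by labeled
forests, and the charges of the flaws satisfy a strict inequality of Local
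Lemma type. The proof consists of one inequality about a single step and one
recurrence. We then show that their Markov chain and their recursive walk can
be analyzed with no encoding at all, by an induction on the set of flaws that
may be present. This induction gives their bound for the recursive walk, under
the same strict cluster expansion condition, for every search that ranks the
flaws using only the sequence of flaws addressed so far.
\end{abstract}

\section{Introduction}

Fix a finite set $\Omega$ of \emph{states} and subsets
$f_1,\ldots,f_m\subseteq\Omega$, called \emph{flaws}. In satisfiability, for
instance, the states are truth assignments and $f_i$ consists of those that
falsify the $i$-th clause. We name flaws by their indices and write
$U(\sigma)=\{i\in[m]:\sigma\in f_i\}$ for the set of flaws \emph{present} in
$\sigma$. The task is to find a state with $U(\sigma)=\emptyset$.

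A \emph{focused} search draws its first state from a distribution $\theta$. As
long as the current state $\sigma$ has a flaw, it picks some $i\in U(\sigma)$,
as a function of its history, and \emph{addresses} it by moving to a state drawn
from a distribution $\rho_i(\sigma,\cdot)$ on a set
$A(i,\sigma)\subseteq\Omega$. It thus walks on the multi-digraph $D$ whose arcs
are $\sigma\xrightarrow{i}\tau$ for $i\in U(\sigma)$ and $\tau\in A(i,\sigma)$.
The sinks of $D$ are the flawless states. We set $\rho_i(\sigma,\tau)=0$ when
$\sigma\xrightarrow{i}\tau$ is not an arc.

The best known focused search is the algorithm with which Moser and
Tardos~\cite{MT} made the Lov\'asz Local Lemma (LLL) constructive for product
measures. Abstract versions were given by Achlioptas and Iliopoulos~\cite{AI14}
for uniform transitions, and by Harvey and Vondr\'ak~\cite{HV} for transitions
that regenerate a measure. Achlioptas and Iliopoulos~\cite{AI} then proved a
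convergence theorem for arbitrary transitions, which is our subject. Their
analysis has three parts:
\begin{itemize}
\item The probability of addressing a given sequence of flaws is bounded by a
product of \emph{charges}.
\item These products are summed over a family of forests by comparison with a
branching process, following~\cite{MT,Pegden}. Together with the first part,
this gives their main theorem.
\item To apply the theorem to an algorithm, its flaw sequences are encoded as
forests, with a separate construction for each algorithm.
\end{itemize}
Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} reduced the first part to a
short induction. The other two parts have remained in use: see the branching
process in~\cite[Theorem~16]{KolExt}, the tracking of flaws that disappear
without being addressed in~\cite[Section~3.2]{AIS}, and the witnesses and
forest generation process in the recent work of Haeupler et al.~\cite{HMRST}.

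Here we prove the main theorem of~\cite{AI}, in full generality and with the
same constants, replacing the second part by a one-line recurrence
(Section~\ref{sec:main}). Forests cannot be left out of that proof, since they
appear in the hypothesis. They can, however, be left out of the analysis of the
two algorithms of~\cite{AI}, for which one induction replaces all three parts
(Section~\ref{sec:priority}).

The idea of this induction is as follows. Suppose that all present flaws lie in
a set $S$, and let $i$ be the member of $S$ that the algorithm ranks highest.
If $i$ is absent, we may delete it from $S$ at no cost. If $i$ is present, it
is the next flaw addressed, so we pay its charge and replace it in $S$ by the
flaws it can cause. These two cases match the two terms in the vertex-deletion
recurrence for the independence polynomial. We never need to ask which step
introduced a flaw, or which step removed it.

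\section{Statement of Results}

\subsection{Setup}

Let $\mu$ be any probability distribution that is positive on all of $\Omega$,
and let $\xi=\max_\sigma\theta(\sigma)/\mu(\sigma)$. The \emph{span}
$\Span(\theta)$ is the union of the sets $U(\sigma)$ with $\theta(\sigma)>0$.
Given numbers $\psi_1,\ldots,\psi_m$ and a set or sequence $X$ of flaws, we
write $\psi(X)=\prod_{j\in X}\psi_j$, counting repetitions. Empty products,
including $0^0$, equal $1$. We write $S-i$ for $S\setminus\{i\}$.

Let $N\le\infty$ be the number of steps taken by the search. Our conclusions
have the form
\begin{equation}\label{eq:tail}
\Pr[N\ge t]\le 2^{T_0}\zeta^t\qquad\text{for every integer }t\ge1,
\end{equation}
where $0\le\zeta<1$. This implies the conclusion as worded in~\cite{AI}: with
$\delta=1-\zeta$, the search needs at most $(T_0+s)/\delta$ steps, except with
probability at most $2^{-s}$. Indeed, $\zeta\le2^{-\delta}$, so it suffices to
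take for $t$ the least positive integer exceeding $(T_0+s)/\delta$. (A negative
bound on the number of steps is read as zero.)

\subsection{Flaw Charges}

Throughout, the \emph{charges} $\gamma_1,\ldots,\gamma_m$ are any numbers such
that
\begin{equation}\label{eq:charge}
\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\le\gamma_i\,\mu(\tau)
\qquad\text{for all }i\in[m]\text{ and }\tau\in\Omega.
\end{equation}
This is the notion of charge used in~\cite{AIK,Kol}, and it includes both of
those in~\cite{AI}. In the \emph{regenerative} case of~\cite{AI}, the charge is
$\gamma_i=\mu(f_i)$, and regeneration means that~\eqref{eq:charge} holds with
equality. In the \emph{general} case, the charge is
$\gamma_i=b_i\max\{\rho_i(\sigma,\tau)\mu(\sigma)/\mu(\tau)\}$, where the maximum
is over the arcs labeled $i$ and $b_i$ is the largest number of such arcs
entering one state. The sum in~\eqref{eq:charge} then has at most $b_i$ nonzero
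terms, each at most $\gamma_i\mu(\tau)/b_i$.

\subsection{The Markov Chain and the Recursive Walk}\label{sec:walks}

The \emph{causality digraph} $C$ on $[m]$ contains $i\to j$ if $D$ has an arc
$\sigma\xrightarrow{i}\tau$ with $j\in U(\tau)\setminus(U(\sigma)-i)$. Let
$R\supseteq C$ be a digraph on $[m]$, and let $\Gamma_R(i)$ be the set of
out-neighbors of $i$ in $R$. By definition,
\begin{equation}\label{eq:cause}
U(\tau)\subseteq(U(\sigma)-i)\cup\Gamma_R(i)
\qquad\text{for every arc }\sigma\xrightarrow{i}\tau.
\end{equation}
A set of flaws is \emph{independent} if no two distinct members are joined in
$R$ by arcs in both directions. The family of independent subsets of $S$ is
denoted by $\Ind(S)$.

Two algorithms are analyzed in~\cite{AI}, both based on a linear order $\pi$ of
$[m]$.
\begin{itemize}
\item The \emph{Markov chain} always addresses the $\pi$-greatest present flaw.
\item The \emph{recursive walk}, with its call stack made explicit, keeps a
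stack of sets that initially holds only $[m]$. In a flawed state it pops sets
until the top set contains a present flaw, addresses the $\pi$-greatest present
flaw $i$ of that set, and pushes $\Gamma_R(i)$.
\end{itemize}
We treat them together by means of the following notion.

\begin{definition}
A \emph{priority rule} $\Pi$ assigns a linear order $\Pi(W)$ of $[m]$ to each
finite, possibly empty, sequence $W$ of flaws. A search, or a walk in $D$,
\emph{obeys} $\Pi$ if each step addresses the present flaw that is greatest
under $\Pi(W)$, where $W$ is the sequence of flaws addressed before that step.
\end{definition}

\begin{theorem}\label{thm:priority}
Let $R\supseteq C$, and suppose that $\psi_1,\ldots,\psi_m>0$ satisfy
\[
\zeta:=\max_{i\in[m]}\ \frac{\gamma_i}{\psi_i}
\sum_{I\in\Ind(\Gamma_R(i))}\psi(I)<1 .
\]
Then every search that obeys a priority rule satisfies~\eqref{eq:tail} with
\[
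T_0=\log_2\xi+\log_2\sum_{I\in\Ind(\Span(\theta))}\psi(I).
\]
In particular, so do the Markov chain and the recursive walk, for every $\pi$.
\end{theorem}

\begin{remark}
For the recursive walk this is Theorem~3 of~\cite{AI}. Theorem~2 of~\cite{AI}
concerns the Markov chain, with $R=C$ and with both sums taken over all
subsets. It follows because enlarging the sums can only increase $\zeta$ and
$T_0$. Theorem~\ref{thm:priority} shows moreover that the restriction to
independent sets, known as the cluster expansion condition~\cite{BFPS}, does
not call for recursion.
\end{remark}

\subsection{The General Theorem}

Let $\W_t$ be the set of sequences that occur with positive probability as the
first $t$ flaws addressed. Our trees are finite, rooted and unordered, with
vertices labeled by flaws, and are taken up to isomorphism.

\begin{definition}[\cite{AI}]
Let $\Roots,\List(1),\ldots,\List(m)$ be families of subsets of $[m]$. Call a
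tree \emph{legal} if the children of each vertex labeled $i$ have distinct
labels, which form a member of $\List(i)$. A search is \emph{traceable} with
respect to these families if, for each $t\ge1$, there is an injection taking
each $W\in\W_t$ to a forest of legal trees whose $t$ vertices carry the entries
of $W$, and whose roots have distinct labels forming a member of
$\Roots$.\footnote{That the vertices carry the entries of $W$, with
multiplicity, is implicit in~\cite{AI}, whose proof equates a product over $W$
with the product over its forest. It cannot be dropped, since otherwise a search
that addresses $f_1=\Omega$ forever could be encoded by paths labeled with an
unrelated flaw of small charge.}
\end{definition}

\begin{theorem}[Main result; Theorem~4 of~\cite{AI}]\label{thm:main}
Suppose that the search is traceable and that $\psi_1,\ldots,\psi_m>0$ satisfy
\[
\zeta:=\max_{i\in[m]}\ \frac{\gamma_i}{\psi_i}\sum_{S\in\List(i)}\psi(S)<1 .
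\]
Then~\eqref{eq:tail} holds with
$T_0=\log_2\xi+\log_2\sum_{S\in\Roots}\psi(S)$. Hence, with probability at
least $1-2^{-s}$, the search finds a flawless state in at most
$(T_0+s)/(1-\zeta)$ steps.
\end{theorem}

Since only~\eqref{eq:charge} is assumed of the charges, this also covers the
later version in~\cite[Theorem~3]{AIK}.

\subsection{Relation to Earlier Proofs}

The proofs below invoke no outside results, but they do use known ideas.

\medskip\noindent{\bf The product bound.}
Lemma~\ref{lem:mass} is the induction step of~\cite{AIK}, which appears in
matrix form in~\cite{AIS} and~\cite[Theorem~4.2]{HIK}. We only restate it for
arbitrary sets of trajectories, so that it serves both theorems.

\medskip\noindent{\bf The sum over forests.}
Deleting a root is a classical way to count forests. For the LLL, Giotis et
al.~\cite{GKPT} count forests by recurrences, and induction on depth is a known
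alternative to branching processes; see~\cite{AS,HV}
and~\cite[Proposition~4.4]{HIK}. Lemma~\ref{lem:forests} is a variant of these
arguments. It deletes one vertex at a time, which makes the recurrence linear
and produces the factor $\zeta^t$ directly.

\medskip\noindent{\bf The induction on sets.}
Vertex deletion in the independence polynomial underlies the existential theory
of the LLL~\cite{Shearer,SS}. Harvey and Vondr\'ak~\cite{HV} combine it with
submultiplicativity, as we do in~\eqref{eq:two}, to derive Shearer's condition
from the cluster expansion condition. What we have not seen before is
Lemma~\ref{lem:sets}, which applies the recurrence to the trajectories
themselves and so removes the encoding. Orders that vary with the step number
were already allowed in~\cite[Section~4.3]{AI14}, and further rules are treated
in~\cite[Section~3.4]{AIS}. Kolmogorov~\cite{Kol} handles arbitrary flaw choice
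under a commutativity hypothesis, which we do not make.

\section{Charging Trajectories}

A \emph{$t$-trajectory} is any walk
$\sigma_1\xrightarrow{w_1}\cdots\xrightarrow{w_t}\sigma_{t+1}$ in $D$, whether
or not the search can follow it. Its \emph{mass} is
$\mu(\sigma_1)\prod_{k=1}^t\rho_{w_k}(\sigma_k,\sigma_{k+1})$. For a set $\E$ of
$t$-trajectories, let $M(\E)$ be its total mass, and let $i\cdot\E$ be the set
of trajectories consisting of an arc labeled $i$ followed by a member of $\E$.
The set of all $0$-trajectories is $\Omega$, and $M(\Omega)=1$.

\begin{lemma}\label{lem:mass}
Let $\E$ be a set of $t$-trajectories.
\begin{enumerate}
\item[(a)] The search begins with a member of $\E$ with probability at most
$\xi M(\E)$.
\item[(b)] $M(i\cdot\E)\le\gamma_iM(\E)$ for every flaw $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By additivity we may assume that $\E$ is a single trajectory. Let $\tau$ be its
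first state and $r$ the product of its transition probabilities, so that
$M(\E)=\mu(\tau)r$. The search follows it with probability either $0$ or
$\theta(\tau)r\le\xi\mu(\tau)r$. By~\eqref{eq:charge},
$M(i\cdot\E)=\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\,r
\le\gamma_i\mu(\tau)r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The \emph{weight} of a collection of trees is the product of the charges of the
labels of all its vertices. For a sequence $X=(x_1,\ldots,x_k)$ of flaws,
repetitions allowed, let $a_t(X)$ be the total weight of all $k$-tuples of legal
trees that have root labels $x_1,\ldots,x_k$, in this order, and $t$ vertices
altogether. A set of flaws is regarded as an increasing sequence, and
juxtaposition denotes concatenation.

\begin{lemma}\label{lem:forests}
$a_t(X)\le\zeta^t\psi(X)$ for every $t\ge0$ and every $X$.
\end{lemma}

\begin{proof}
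We use induction on $t$. If $t=0$ and $X$ is empty, both sides equal $1$. If
exactly one of these holds, then $a_t(X)=0$. Otherwise write $X=iY$, and replace
the first tree of each tuple by the subtrees at the children of its root, in
increasing order of label. Given the set $S\in\List(i)$ of these labels, the
operation is reversible. Therefore
\[
a_t(iY)=\gamma_i\sum_{S\in\List(i)}a_{t-1}(SY)
\le\zeta^{t-1}\psi(Y)\,\gamma_i\sum_{S\in\List(i)}\psi(S)
\le\zeta^t\psi_i\,\psi(Y). \qedhere
\]
\end{proof}

The trajectories with flaw sequence $W=(w_1,\ldots,w_t)$ form the set
$w_1\cdot(w_2\cdots(w_t\cdot\Omega))$, which has mass at most $\gamma(W)$ by
Lemma~\ref{lem:mass}(b). Traceability assigns to the sequences $W\in\W_t$
distinct forests, of weight $\gamma(W)$. So Lemma~\ref{lem:mass}(a) and
Lemma~\ref{lem:forests} give
\[
\Pr[N\ge t]\le\xi\sum_{W\in\W_t}\gamma(W)
\le\xi\sum_{S\in\Roots}a_t(S)
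\le\xi\,\zeta^t\sum_{S\in\Roots}\psi(S)=2^{T_0}\zeta^t .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:priority}}\label{sec:priority}

This section does not use Section~\ref{sec:main}.

\subsection{The Induction}

\begin{lemma}\label{lem:sets}
Let $R\supseteq C$ and $\zeta\ge0$, and let $Z:2^{[m]}\to[1,\infty)$ satisfy
\begin{equation}\label{eq:key}
\gamma_i\,Z\bigl((S-i)\cup\Gamma_R(i)\bigr)\le\zeta\,\bigl(Z(S)-Z(S-i)\bigr)
\qquad\text{whenever }i\in S\subseteq[m].
\end{equation}
If the search obeys a priority rule, then
$\Pr[N\ge t]\le\xi\,\zeta^tZ(\Span(\theta))$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\E_t(S,\Pi)$ be the set of $t$-trajectories that obey $\Pi$ and have
$U(\sigma_1)\subseteq S$. If the search obeys $\Pi$ and $N\ge t$, then it begins
with a member of $\E_t(\Span(\theta),\Pi)$. By Lemma~\ref{lem:mass}(a), it
therefore suffices to prove that
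\[
M(\E_t(S,\Pi))\le\zeta^tZ(S)\qquad\text{for all $t$, $S$ and $\Pi$.}
\]
We use induction on $t$ and, for fixed $t$, on $|S|$. If $t=0$, the mass is at
most $1\le Z(S)$. If $t\ge1$ and $S=\emptyset$, the mass is $0$, as no arc
leaves a flawless state.

Otherwise, let $i$ be the greatest member of $S$ in the order that $\Pi$ uses
for the first step, and define the rule $\Pi'$ by $\Pi'(W)=\Pi(iW)$. Consider a
trajectory in $\E_t(S,\Pi)$. If $i\notin U(\sigma_1)$, it belongs to
$\E_t(S-i,\Pi)$. If $i\in U(\sigma_1)$, then its first step addresses $i$, the
rest of it obeys $\Pi'$, and $U(\sigma_2)\subseteq S':=(S-i)\cup\Gamma_R(i)$
by~\eqref{eq:cause}. Thus
\[
\E_t(S,\Pi)\ \subseteq\ \E_t(S-i,\Pi)\ \cup\ i\cdot\E_{t-1}(S',\Pi').
\]
Lemma~\ref{lem:mass}(b), the induction hypothesis and~\eqref{eq:key} now give
\[
M(\E_t(S,\Pi))\le\zeta^tZ(S-i)+\gamma_i\,\zeta^{t-1}Z(S')\le\zeta^tZ(S).
\qedhere
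\]
\end{proof}

To obtain the first assertion of Theorem~\ref{thm:priority}, take
$Z(S)=\sum_{I\in\Ind(S)}\psi(I)\ge1$. Given $i\in S$, let
$B=(S-i)\setminus\Gamma_R(i)$. Then
\begin{equation}\label{eq:two}
Z\bigl((S-i)\cup\Gamma_R(i)\bigr)\le Z(\Gamma_R(i))\,Z(B)
\qquad\text{and}\qquad
\psi_i\,Z(B)\le Z(S)-Z(S-i).
\end{equation}
The first inequality holds because an independent subset of
$\Gamma_R(i)\cup B$ splits into independent subsets of $\Gamma_R(i)$ and of $B$.
The second holds because adding $i$ to an independent subset of $B$ yields an
independent subset of $S$ that contains $i$. The hypothesis of the theorem says
that $\gamma_iZ(\Gamma_R(i))\le\zeta\psi_i$, and chaining the three inequalities
gives~\eqref{eq:key}.

\subsection{The Two Walks Obey Priority Rules}

The Markov chain obeys the constant rule $\Pi(W)=\pi$.

For the recursive walk, let $K_0=[m],K_1,\ldots,K_h$ be the stack before a step,
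from bottom to top. Define the \emph{level} of a flaw $j$ as
$\ell(j)=\max\{r:j\in K_r\}$, and order the flaws by level, breaking ties by
$\pi$. Popping stops at the highest level of a present flaw, so the flaw $i$
addressed is the greatest present flaw in this order. The stack then becomes
$K_0,\ldots,K_{\ell(i)},\Gamma_R(i)$, which depends only on the old stack and on
$i$. Hence the stack, and with it the order, is a function of the sequence of
flaws addressed so far. This completes the proof of
Theorem~\ref{thm:priority}. \qed

\section{Application to Shearer's Condition}

\subsection{Earlier Work and Statement of Result}

Shearer~\cite{Shearer} found the optimal LLL condition for a given undirected
dependency graph, and Kolipaka and Szegedy~\cite{KS} showed that it suffices for
the Moser--Tardos algorithm. For general transitions it is known to suffice for
a search that addresses a maximal independent set of flaws in each
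round~\cite{HV,Kol}, and for arbitrary flaw choice in commutative
settings~\cite{Kol}. A different choice of $Z$ in Lemma~\ref{lem:sets} shows
that, with slack, it suffices for every priority rule.

\begin{theorem}\label{thm:shearer}
Let $R\supseteq C$ be symmetric, with a loop at every vertex. Given
$p_1,\ldots,p_m>0$, let $q(V)=\sum_{I\in\Ind(V)}(-1)^{|I|}p(I)$. Suppose that
$q(V)>0$ for every $V\subseteq[m]$, and that $\gamma_i\le\zeta p_i$ for every
$i$, where $\zeta<1$. Then every search that obeys a priority rule
satisfies~\eqref{eq:tail} with $T_0=\log_2\xi-\log_2q([m])$.
\end{theorem}

\subsection{Applying the Induction}

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
For $i\notin V$, separating the independent sets that contain $i$ gives
\begin{equation}\label{eq:q}
q(V)-q(V\cup\{i\})=p_i\,q(V\setminus\Gamma_R(i))>0 .
\end{equation}
Hence $q([m])\le q(V)\le q(\emptyset)=1$ for all $V$, and
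$Z(S)=q([m]\setminus S)/q([m])$ takes values between $1$ and $1/q([m])$. Let
$i\in S$ and $V=[m]\setminus S$. Since $i\in\Gamma_R(i)$, the complement of
$(S-i)\cup\Gamma_R(i)$ is $V\setminus\Gamma_R(i)$, so~\eqref{eq:q} reads
\[
Z(S)-Z(S-i)=p_i\,Z\bigl((S-i)\cup\Gamma_R(i)\bigr).
\]
As $\gamma_i\le\zeta p_i$, this implies~\eqref{eq:key}, and
Lemma~\ref{lem:sets} applies.
\end{proof}

\begin{remark}
For such $R$ and a fixed order, unrolling the induction of
Lemma~\ref{lem:sets} from $S=[m]$ lists the lexicographic normal forms of words
in partially commuting letters~\cite{AK}. In this case our argument is thus a
relative of Knuth's analysis of the Moser--Tardos algorithm by
traces~\cite{Knuth}, although we never exchange two steps of the search.
\end{remark}

\end{document}
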